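# Dimension-Free Bandit Convex Optimization with Contexts Revealed in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit convex optimization on the Euclidean ball when the contexts that define each loss are shown only after the learner has acted. Luo, Zhang and Zhao (2022) use such contexts to compute one number, the strong convexity of the loss. We ask what the contexts are worth when used in full, and show that they remove the dimension $d$ from the regret. For Lipschitz losses that depend on $N$ contexts per round, a polynomial-time algorithm attains their adaptive Lipschitz bound with $N$ in place of $d$. For the average loss of a batch of $N$ users, its regret is $\tilde O(\min\{N^{1/4}T^{3/4},T^{5/6}\})$, which is sublinear whatever the dimension and batch size. Both results are cases of one bound, which we prove minimax optimal in high dimension, up to logarithmic factors, for each individual curvature sequence. The algorithm explores along past contexts and pays for the resulting bias by shrinking its metric.

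## 1 Introduction

In adversarial bandit convex optimization, a learner picks points $x_1,\dots,x_T$ in a convex set $\mathcal X\subset\mathbb R^d$ and sees only the value $f_t(x_t)$ of each convex loss. Its regret compares its total loss with that of the best fixed point.

This feedback is expensive in high dimension. The best general bound is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). For Lipschitz losses, the rate $\sqrt d\,T^{3/4}$ is optimal up to logarithms when $d^2\le T\le d^{10/3}$ (Rajaraman and Han, 2026). Luo et al. (2022) reveal the strong convexity $\sigma_t$ of each loss after the decision. Writing $\sigma_{1:t}=\sum_{j\le t}\sigma_j$, their Lipschitz bound is, up to logarithms and lower-order terms,

$$\min_{\lambda\ge0}\Big\{\lambda+\sum_{t=1}^T\frac{d^{2/3}}{(\sigma_{1:t}+\lambda)^{1/3}}\Big\}.\tag{1}$$

All these upper bounds are trivial once $d\ge\sqrt T$.

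However, the example that motivates Luo et al. offers more than $\sigma_t$. There the loss comes from linear predictions for $N$ users, whose contexts become visible after the decision. Their learner keeps only the smallest eigenvalue of the contexts' Gram matrix, which is zero whenever $N<d$. *What is the rest of that matrix worth?* It describes the directions in which the loss varies, but it arrives too late to guide exploration, and the next round may involve entirely new directions.

We answer this question on the unit ball (see Table 1).

- In Section 3 we give an efficient algorithm whose regret does not depend on $d$. For Lipschitz losses that depend on $N$ contexts, it attains (1) with $N$ in place of $d$. For the average loss of a batch of users, its regret is $\tilde O(T^{5/6})$ uniformly in both $d$ and $N$.

- In Section 4 we prove a matching lower bound for every curvature sequence in $[0,1/4]^T$ when $d\ge2\sqrt T+1$. The hard losses are smooth. So the Lipschitz guarantee of Luo et al. has a dimension-free analogue, but their smooth guarantee does not.

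| Curvature | Luo et al. (2022) | Ours: $N$ contexts | Ours: batch average |
|---|---|---|---|
| $\sigma_t=0$ | $\tilde O(\sqrt d\,T^{3/4})$ | $\tilde\Theta(\sqrt N\,T^{3/4})$ | $\tilde\Theta(\min\{N^{1/4}T^{3/4},T^{5/6}\})$ |
| $\sigma_t=1/4$ | $\tilde O(d^{2/3}T^{2/3})$ | $\tilde\Theta(N^{2/3}T^{2/3})$ | $\tilde\Theta(\min\{N^{1/3}T^{2/3},T^{3/4}\})$ |
| Rounds with $\sigma_t=0$ that the second row tolerates | $T^{8/9}$ | $T^{8/9}$, sharp for fixed $N$ | $T^{9/10}$, sharp for unbounded $N$ |

*Table 1: Regret bounds, each capped at $T$. One algorithm gives all our upper bounds. Our lower bounds assume $d\ge2\sqrt T+1$.*

**Techniques.** We explore with a covariance built from past contexts. The resulting gradient estimate can have constant bias in every round. Our main idea is to *subtract from the metric of mirror descent the matrix that we add to the exploration*. This produces a negative regret term in exactly the directions of the bias. It is a directional version of the increasing learning rates used by Agarwal et al. (2017), Lee et al. (2020) and Bubeck et al. (2021).

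The exploration may also have constant norm, so the iterate must stay far from the boundary. We combine the constraint penalty of Cutkosky and Orabona (2018) with the observation of Huang et al. (2017) that a curved domain can act as curvature of the loss.

**Related work.** The closest result is that of Saha et al. (2021). They obtain $\tilde O(\min\{\sqrt{dT},T^{3/4}\})$ regret for a single context shown *before* the decision, and their algorithms use that context to explore. Lattimore (2021) studies one fixed, hidden direction. Suggala et al. (2024) use matrix-valued curvature information. Both have regret polynomial in $d$. Contexts revealed after the action have been studied in stochastic linear contextual bandits (Wang et al., 2023).

Our lower bound spreads the signal over many coordinates, as Saha et al. do. It uses the curvature of the ball to make exploration costly, as in Shamir (2015).

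## 2 Preliminaries and Problem Setup

**Problem setup.** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $T\ge2$. An oblivious adversary fixes losses

$$f_t(x)=h_t(x)+\frac{\sigma_t}2\|x\|^2,\qquad \sigma_t\in[0,1],$$

with $h_t:\mathcal X\to[-1,1]$ convex. It also fixes matrices $Q_t$ such that, for all $x,x'\in\mathcal X$,

$$|h_t(x)-h_t(x')|\le\|x-x'\|_{Q_t},\qquad 0\preceq Q_t\preceq I,\qquad \operatorname{tr}Q_t\le\kappa,\qquad \operatorname{rank}Q_t\le N.\tag{2}$$

The learner knows $T$, the integer $N$, and $\kappa\in[1,N]$. After playing $x_t\in\mathcal X$, it observes $f_t(x_t)$, $\sigma_t$ and $Q_t$. Taking $Q_t=I$ recovers the Lipschitz setting of Luo et al. on the ball, up to normalization.

**Examples.** Suppose that contexts $c_{t,1},\dots,c_{t,N}$ are revealed after round $t$.

1. *Losses that depend on $N$ contexts.* Let $h_t$ be $1$-Lipschitz and depend on $x$ only through the predictions $c_{t,i}^\top x$. Then (2) holds with $Q_t$ the projection onto the span of the contexts, and $\kappa=N$.

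2. *Batch averages.* Let $h_t(x)=\frac1N\sum_i g_{t,i}(c_{t,i}^\top x)$, where $\|c_{t,i}\|\le1$ and the unknown functions $g_{t,i}$ are convex and $1$-Lipschitz. By Cauchy–Schwarz, (2) holds with $Q_t=\frac1N\sum_i c_{t,i}c_{t,i}^\top$ and $\kappa=1$.

**Objective and simplifying assumptions.** The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

In the analysis we extend $h_t$ to $\mathbb R^d$ by $x\mapsto\min_{v\in\mathcal X}\{h_t(v)+\|x-v\|_{Q_t}\}$. The extension is convex, agrees with $h_t$ on $\mathcal X$, and satisfies the Lipschitz condition in (2) everywhere.

**Notations.** We write $\|x\|_Q=\sqrt{x^\top Qx}$, $a_{1:t}=\sum_{j\le t}a_j$ and $\ell=1+\ln T$. The symbols $\mathbb E_t$ and $\Pr_t$ condition on the history before round $t$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde on our bounds hides only powers of $\ell$.

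Our rates are expressed through

$$\Delta_t(\Lambda)=\min\Big\{1,\Big(\frac{\kappa N}\Lambda\Big)^{1/3},\Big(\frac{\kappa^2t}{\Lambda^2}\Big)^{1/4}\Big\},\qquad \phi_t=\min\big\{t,\ (\kappa N)^{1/4}t^{3/4},\ \kappa^{1/3}t^{5/6}\big\}.$$

The three entries of $\phi_t$ are the fixed points of the three nonincreasing branches of $t\Delta_t$. Hence $t\Delta_t(\phi_t)=\phi_t$. Define

$$\rho_t=t\Delta_t\big(\max\{\phi_t,\sigma_{1:t}\}\big)=\min\Big\{\phi_t,\ \frac{(\kappa N)^{1/3}t}{\sigma_{1:t}^{1/3}},\ \frac{\kappa^{1/2}t^{5/4}}{\sigma_{1:t}^{1/2}}\Big\},\qquad \mathcal R=\max_{t\le T}\rho_t.\tag{3}$$

## 3 Dimension-Free Regret with Heterogeneous Strong Convexity

**Review of adaptive regularization.** Bartlett et al. (2007) and Luo et al. (2022) maintain a total curvature $\Lambda_t$. It consists of the observed $\sigma_t$ and of regularization added when these are too small. The step size is about $1/\Lambda_t$.

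**Review of one-point estimation.** Suppose that the $N$-dimensional subspace on which $h_t$ depends were known beforehand. The estimator of Flaxman et al. (2005), run in that subspace with radius $\delta$, would cost $\delta$ per round in smoothing and $N^2/(\delta^2\Lambda_t)$ in variance. Balancing the two gives the summand of (1) with $N$ in place of $d$. We must reach the same balance without knowing the subspace.

### 3.1 Proposed Algorithm and Main Theorem

A matrix $B_t$ records how strongly each direction is explored, and $U_t=I-B_t$ is the unexplored part. The exploration increment in Step 6 appears with the opposite sign in the metric $H_t$ in Step 7.

**Algorithm 1.** Initialize $y_1=0$, $\Lambda_1=1$, $D_1=0$ and $H_1=I$. For $t=1,\dots,T$:

1. Set $B_t=D_t/\Lambda_t$, $U_t=I-B_t$, and
$$\delta_t=\Delta_t(\Lambda_t),\qquad s_t=\frac{\delta_t}{100\sqrt{\kappa\ell}},\qquad w_t=\frac{t\delta_t}{2\Lambda_t},\qquad \gamma_t=\frac{\Lambda_t}{4t\ell}.$$
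2. Let $\bar y_t$ be the Euclidean projection of $y_t$ onto the ball of radius $r_t=\sqrt{1-w_t}$. Set $\lambda_t=2\cdot\mathbf 1\{\|y_t\|>r_t\}$.
3. Draw $\xi_t\sim\mathcal N(0,I)$ and set $\tilde x_t=\bar y_t+s_tB_t^{1/2}\xi_t$. Play $x_t=\tilde x_t$ if $\tilde x_t\in\mathcal X$, and $x_t=\bar y_t$ otherwise. Observe $f_t(x_t)$, $\sigma_t$ and $Q_t$, and compute $h_t(x_t)$.
4. Let $P_t$ be the orthogonal projection onto the eigenspaces of $Q_t$ with eigenvalue greater than $\delta_t\Lambda_t/t$. Let $\Pi_t$ be the orthogonal projection onto the range of $B_t^{1/2}P_t$.
5. Form the estimate
$$\hat g_t=\frac{h_t(x_t)}{s_t}\,B_t^{1/2}\Pi_t\xi_t\cdot\mathbf 1\{\tilde x_t\in\mathcal X\}.$$
6. With $a_t=\sigma_t+\lambda_t$, set
$$\Lambda_{t+1}=\max\{\Lambda_t+a_t,\ \phi_{t+1}\},\qquad D_{t+1}=D_t+\frac{U_tQ_tU_t}{\delta_t}.$$
7. Set
$$H_{t+1}=H_t+(\Lambda_{t+1}-\Lambda_t-\gamma_t)I-\frac{U_tQ_tU_t}{2\delta_t}.$$
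8. Set
$$y_{t+1}=\operatorname*{argmin}_{y\in\mathcal X}\Big\{\langle\hat g_t+a_ty_t,\,y\rangle+\tfrac12\|y-y_t\|_{H_{t+1}}^2\Big\}.$$

**Guarantees.** The first lemma shows that the metric never runs out, and that the exploration has small trace.

**Lemma 1.** *The following hold surely for every $t\le T$, and (b) also holds for $t=T+1$.*

*(a) $\delta_t\Lambda_t\ge1$, $\ t\delta_t\le\min\{\Lambda_t,\rho_t\}$, $\ 0\le\Lambda_{t+1}-\Lambda_t\le3$, and $\Lambda_t\le3t$.*

*(b) $0\preceq D_t\preceq\Lambda_tI$ and $H_t\succeq\frac14\Lambda_tI$.*

*(c) $\operatorname{tr}B_t\le4\kappa t/(3\delta_t\Lambda_t)$.*

*(d) $\operatorname{rank}P_t\le\delta_t^3\Lambda_t/\kappa$.*

The trace bound lets the perturbation fit inside the ball in any dimension.

**Lemma 2.** *With $p=2e^{-8\ell}$, we have $\Pr_t[\|\tilde x_t\|^2>\|\bar y_t\|^2+w_t]\le p$. In particular, $\Pr_t[\tilde x_t\notin\mathcal X]\le p$.*

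Define $\hat h_t(y)=\mathbb E_\xi\, h_t(y+s_tB_t^{1/2}\xi)$ for $\xi\sim\mathcal N(0,I)$, and let $g_t$ be a subgradient of $\hat h_t$ at $\bar y_t$.

**Lemma 3.** *We have $\mathbb E_t\|\hat g_t\|^2\le10^4\ell\delta_t\Lambda_t$. Moreover, whenever $\|z\|\le2$,*

$$\langle g_t-\mathbb E_t\hat g_t,\,z\rangle\le\frac{\|U_tz\|_{Q_t}^2}{4\delta_t}+\frac{\gamma_t}2\|z\|^2+O(\ell\delta_t).$$

The two quadratic terms are exactly those that Step 7 removes from $\frac12\|z\|_{H_t}^2$. This cancellation gives our main guarantee. The lemmas and the theorem are proved in Appendix A.

**Theorem 4.** *In every dimension and for every curvature sequence, Algorithm 1 ensures*

$$\mathrm{Reg}=O(\mathcal R\log^2T).$$

Each round needs a constant number of $d\times d$ eigendecompositions and one convex quadratic minimization over the ball. The algorithm therefore runs in polynomial time.

### 3.2 Implications of Theorem 4

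**Corollary 5 (Losses that depend on $N$ contexts).** *In Example 1, for every $\lambda\ge0$,*

$$\mathrm{Reg}=\tilde O\Big(\lambda+\sum_{t=1}^T\frac{N^{2/3}}{(\sigma_{1:t}+\lambda)^{1/3}}\Big).$$

**Corollary 6 (Batch averages).** *In Example 2, $\mathrm{Reg}=\tilde O(\min\{N^{1/4}T^{3/4},T^{5/6}\})$. If $\sigma_t\ge\sigma>0$ for all $t$, then also*

$$\mathrm{Reg}=\tilde O\big(\min\{(N/\sigma)^{1/3}T^{2/3},\ \sigma^{-1/2}T^{3/4}\}\big).$$

**Corollary 7 (Mixtures of flat and curved rounds).** *Suppose that $\sigma_t\ge\sigma>0$ in all but $M$ rounds. In Example 1,*

$$\mathrm{Reg}=\tilde O\big(\sqrt N M^{3/4}+N^{2/3}\sigma^{-1/3}T^{2/3}\big).$$

*In Example 2, $\mathrm{Reg}=\tilde O(M^{5/6}+\sigma^{-1/2}T^{3/4})$.*

The contexts are essential for these bounds. An affine loss depends on a single context, yet without that context the regret on the ball is linear when $d$ is of order $\sqrt T$ (Shamir, 2015).

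## 4 A Matching Lower Bound for Every Curvature Sequence

**Theorem 8.** *Let $d\ge2\sqrt T+1$ and $1\le\kappa\le N$. Fix any $\sigma_1,\dots,\sigma_T\in[0,1/4]$. For every learner, even one that knows this sequence, there is an instance satisfying (2), with affine $h_t$, on which*

$$\mathrm{Reg}=\Omega(\mathcal R).$$

*For $\kappa=N$ the instance can be taken from Example 1, and for $\kappa=1$ from Example 2, with the individual contexts revealed.*

The proof is in Appendix B. Together with Theorem 4, it determines the minimax regret up to a factor $O(\log^2T)$. If the $M$ flat rounds of Corollary 7 come first, then $\mathcal R\ge\phi_M$. This shows that the thresholds in the last row of Table 1 are sharp.

The hard losses have Hessian $\sigma_tI$. So even for $N=1$, the smooth rates $T^{2/3}$ and $\sqrt T$ of Luo et al. cannot hold uniformly in $d$.

**The timing matters.** Let $\sigma_t=0$ and let $h_t$ be affine, but announce $Q_t$ before the decision. Run the barrier algorithm of Abernethy et al. (2008) with the barrier $-\ln(1-\|x\|^2)$, and let $A_t$ be its Hessian at the current iterate. Draw the exploration direction uniformly from the unit sphere of $A_t^{-1/2}\operatorname{range}(Q_t)$, and scale the estimate by the dimension of this subspace instead of $d$.

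The estimate stays unbiased and has dual local norm at most $N$, so their analysis gives regret $O(N\sqrt{T\log T})$. For $N=1$, delaying the context until after the decision thus raises the regret from $\tilde O(\sqrt T)$ to $\tilde\Theta(T^{3/4})$.

## 5 Conclusion

Contexts revealed after the decision remove the dimension from bandit convex optimization on the ball, and (3) gives the optimal high-dimensional rate for each curvature sequence. Two questions remain open. Our algorithm uses the roundness of the ball, and we do not know whether the same rates hold on every convex body. We also do not determine the minimax regret for $d\ll\sqrt T$, where dimension-dependent $\sqrt T$ bounds can be smaller than ours.

## Appendix A. Omitted Details for Section 3

### A.1 Proof of Lemma 1

**(a)** The function $t\mapsto\phi_t$ is concave with $\phi_0=0$ and $\phi_1=1$, so $\phi_{t+1}\le\phi_t+1$. Since $\Lambda_t\ge\phi_t$ and $0\le a_t\le3$, the increments of $\Lambda_t$ lie in $[0,3]$. Thus $1\le\Lambda_t\le3t$.

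Each branch of $\Lambda\Delta_t(\Lambda)$ is at least one for $\Lambda\ge1$, which gives $\delta_t\Lambda_t\ge1$. Also $\Lambda_t\ge1+\sigma_{1:t-1}\ge\sigma_{1:t}$. Monotonicity of $\Delta_t$ now gives $t\delta_t\le\rho_t\le\phi_t\le\Lambda_t$.

**(b)** Clearly $D_t\succeq0$. Suppose inductively that $D_t\preceq\Lambda_tI$, so that $0\preceq U_t\preceq I$. Using $Q_t\preceq I$ and $1/\delta_t\le\Lambda_t$,

$$\Lambda_tI-D_{t+1}=\Lambda_tU_t-\frac{U_tQ_tU_t}{\delta_t}\succeq\Lambda_t(U_t-U_t^2)\succeq0.$$

Hence $D_{t+1}\preceq\Lambda_{t+1}I$. Summing Step 7 gives $H_t=(\Lambda_t-\gamma_{1:t-1})I-D_t/2$. Since $\sum_{j\le T}1/j\le\ell$, we have $\gamma_{1:t-1}\le\Lambda_t/4$. The bound on $H_t$ follows.

**(c)** For $j<t$, we have $\delta_j\ge\Delta_j(\Lambda_t)\ge(j/t)^{1/4}\delta_t$ and $\operatorname{tr}(U_jQ_jU_j)\le\kappa$. Therefore

$$\operatorname{tr}D_t\le\frac\kappa{\delta_t}\sum_{j<t}(t/j)^{1/4}\le\frac{4\kappa t}{3\delta_t}.$$

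**(d)** Consider the branch that attains the minimum defining $\delta_t$.

- If $\delta_t=1$, the eigenvalue threshold is $\Lambda_t/t\ge1$ by (a), so $P_t=0$.
- If $\delta_t^3=\kappa N/\Lambda_t$, the claimed bound equals $N$.
- If $\delta_t^4=\kappa^2t/\Lambda_t^2$, then $\operatorname{tr}Q_t\le\kappa$ gives $\operatorname{rank}P_t\le\kappa t/(\delta_t\Lambda_t)=\delta_t^3\Lambda_t/\kappa$. ∎

### A.2 Proof of Lemma 2

Drop the subscript $t$. We have

$$\|\tilde x\|^2-\|\bar y\|^2=2s\langle B^{1/2}\bar y,\xi\rangle+s^2\xi^\top B\xi.$$

The inner product is a centered Gaussian with variance at most one. It exceeds $4\sqrt\ell$ with probability at most $e^{-8\ell}$. By Lemma 9, the quadratic form exceeds $2\operatorname{tr}B+24\ell$ with probability at most $e^{-8\ell}$.

Outside these two events, Lemma 1(c) bounds the right-hand side by

$$8s\sqrt\ell+24s^2\ell+2s^2\operatorname{tr}B\le0.08\,\delta+0.0024\,\delta+0.001\,w.$$

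Since $\Lambda\le3t$, we have $\delta\le6w$, so this is at most $w$. The last claim follows from $\|\bar y\|^2\le1-w$. ∎

### A.3 Proof of Lemma 3

Again drop $t$. Since $|h(x)|\le1$ on $\mathcal X$ and $B\preceq I$, Lemma 1(d) gives

$$\mathbb E\|\hat g\|^2\le\frac{\operatorname{rank}P}{s^2}\le10^4\ell\delta\Lambda.\tag{4}$$

**The untruncated estimate.** Let $\tilde g=h(\tilde x)B^{1/2}\Pi\xi/s$. The convex function

$$v\mapsto\hat h(\bar y+sB^{1/2}v)=\mathbb E\,h\big(\bar y+sB^{1/2}(v+\xi)\big)$$

is a Gaussian convolution. It is therefore differentiable, with gradient $\mathbb E[h(\tilde x)\xi]$ at zero. The vector $sB^{1/2}g$ is a subgradient at zero, so the two coincide. Hence $\mathbb E\tilde g=B^{1/2}\Pi B^{1/2}g$. Because $(I-\Pi)B^{1/2}P=0$,

$$g-\mathbb E\tilde g=Ug+B^{1/2}(I-\Pi)B^{1/2}(I-P)g.\tag{5}$$

The function $\hat h$ inherits the Lipschitz condition in (2). Thus $\langle g,v\rangle\le\|v\|_Q$ for all $v$, and in particular $\|g\|\le1$. For the first term in (5),

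$$\langle Ug,z\rangle\le\|Uz\|_Q\le\delta+\frac{\|Uz\|_Q^2}{4\delta}.$$

For the second term, let $v=(I-P)g$. By the definition of $P$,

$$\|v\|^2=\langle g,v\rangle\le\|v\|_Q\le\sqrt{\delta\Lambda/t}\,\|v\|.$$

The matrix multiplying $v$ in (5) has norm at most one. So this term contributes at most

$$\sqrt{\delta\Lambda/t}\,\|z\|\le\frac{\delta\Lambda}{2t\gamma}+\frac\gamma2\|z\|^2=2\ell\delta+\frac\gamma2\|z\|^2.$$

**The truncation.** We have $\tilde g-\hat g=\tilde g\,\mathbf 1\{\tilde x\notin\mathcal X\}$, which vanishes if $P=0$. Otherwise, (4) gives $1/s=O(\sqrt{\ell T})$.

Since $|h(\tilde x)|\le1+\|\tilde x-\bar y\|_Q$, we have $\mathbb E\,h(\tilde x)^2\le2+2s^2\kappa\le4$. Hölder's inequality and Lemma 2 give

$$\mathbb E|\langle\tilde g-\hat g,z\rangle|\le\frac2s\big(\mathbb E\langle\Pi B^{1/2}z,\xi\rangle^4\big)^{1/4}p^{1/4}=O\Big(\frac{\sqrt{\ell T}}{T^2}\Big).$$

This is $O(\ell\delta)$, because $\delta\ge1/\Lambda\ge1/(3T)$. ∎

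### A.4 Proof of Theorem 4

Fix $u\in\mathcal X$. Write $z_t=y_t-u$ and $\Phi_t=\frac12\|z_t\|_{H_t}^2$.

**Exploration and smoothing.** We have $\mathbb E_t\|\tilde x_t-\bar y_t\|_{Q_t}\le s_t\sqrt\kappa\le\delta_t$. Together with Jensen's inequality, this gives $h_t\le\hat h_t\le h_t+\delta_t$. It also gives $\mathbb E_th_t(x_t)\le h_t(\bar y_t)+\delta_t$. Therefore

$$\mathbb E_th_t(x_t)-h_t(u)\le\langle g_t,\bar y_t-u\rangle+2\delta_t.$$

By Lemma 2, $\mathbb E_t\|x_t\|^2\le\|y_t\|^2+w_t+p$, and $p=O(\delta_t)$.

**The boundary.** Lemma 1(a) gives $w_t\le1/2$, so $r_t\ge1/2$. If $\|y_t\|>r_t$, then

$$\langle g_t,\bar y_t-y_t\rangle\le\|y_t\|-r_t\le\|y_t\|^2-r_t^2\le\frac{\lambda_t}2\big(\|y_t\|^2-\|u\|^2+w_t\big).$$

Otherwise the first and last expressions are both zero. Combining these estimates with $\|y_t\|^2-\|u\|^2=2\langle y_t,z_t\rangle-\|z_t\|^2$, we get

$$\mathbb E_tf_t(x_t)-f_t(u)\le\langle g_t+a_ty_t,z_t\rangle-\frac{a_t}2\|z_t\|^2+\frac{a_tw_t}2+O(\delta_t).\tag{6}$$

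**The update.** Let $v_t=\hat g_t+a_ty_t$. The optimality condition in Step 8 gives

$$2\langle v_t,z_{t+1}\rangle\le\|z_t\|_{H_{t+1}}^2-\|z_{t+1}\|_{H_{t+1}}^2-\|y_{t+1}-y_t\|_{H_{t+1}}^2.$$

Apply Young's inequality to $\langle v_t,y_t-y_{t+1}\rangle$, using $H_{t+1}\succeq\Lambda_tI/4$. Substituting Step 7 then yields

$$\langle v_t,z_t\rangle\le\Phi_t-\Phi_{t+1}+\frac{\Lambda_{t+1}-\Lambda_t-\gamma_t}2\|z_t\|^2-\frac{\|U_tz_t\|_{Q_t}^2}{4\delta_t}+\frac{2\|v_t\|^2}{\Lambda_t}.\tag{7}$$

Given the history, only $v_t$ and $\Phi_{t+1}$ are random in (7). The last term has conditional mean $O(\ell\delta_t)$, by (4) and $\|a_ty_t\|^2\le9\le9\delta_t\Lambda_t$.

Set $b_t=\Lambda_{t+1}-\Lambda_t-a_t\ge0$. Combine (6), (7) and Lemma 3 with $z=z_t$. The two bias terms cancel, and $\|z_t\|\le2$ leaves

$$\mathbb E_tf_t(x_t)-f_t(u)\le\Phi_t-\mathbb E_t\Phi_{t+1}+2b_t+\frac{a_tw_t}2+O(\ell\delta_t).\tag{8}$$

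**Summation.** The following three bounds hold surely.

First, Lemma 1(a) gives $\sum_t\delta_t\le\sum_t\mathcal R/t\le\ell\mathcal R$.

Second, since $a_t\le\Lambda_{t+1}-\Lambda_t$ and $\Lambda_{t+1}\le4\Lambda_t$,

$$\sum_ta_tw_t\le\frac{\mathcal R}2\sum_t\frac{\Lambda_{t+1}-\Lambda_t}{\Lambda_t}\le2\mathcal R\ln\Lambda_{T+1}=O(\ell\mathcal R).$$

Third, $b_{1:T}\le\mathcal R$. To see this, let $t$ be the last round with $b_t>0$, if there is one. Then $\Lambda_{t+1}=\phi_{t+1}$, and

$$b_{1:T}=\phi_{t+1}-1-a_{1:t}\le\phi_t-\sigma_{1:t}\le\rho_t.$$

The last inequality holds because $\rho_t=\phi_t$ whenever $\sigma_{1:t}\le\phi_t$.

Finally, $\Phi_1\le1/2$, $\Phi_{T+1}\ge0$ and $\mathcal R\ge\rho_1=1$. Summing (8) and taking expectations gives $\mathrm{Reg}=O(\ell^2\mathcal R)$. ∎

### A.5 Proofs for Implications of Theorem 4

For Corollary 5, take $\kappa=N$ and choose $\tau$ with $\rho_\tau=\mathcal R$. By (3), both $\mathcal R^4$ and $\mathcal R^3\sigma_{1:\tau}$ are at most $N^2\tau^3$. If $\mathcal R>\lambda$, it follows that $\mathcal R^3(\sigma_{1:\tau}+\lambda)\le2N^2\tau^3$. Hence

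$$\mathcal R\le2^{1/3}\sum_{t\le\tau}\frac{N^{2/3}}{(\sigma_{1:t}+\lambda)^{1/3}}.$$

Corollary 6 is (3) with $\kappa=1$. For Corollary 7, use $\rho_t\le\phi_{2M}$ when $t\le2M$, and $\sigma_{1:t}\ge\sigma t/2$ when $t>2M$. ∎

## Appendix B. Omitted Details for Section 4

We construct a random oblivious instance. By averaging, some realization has at least its expected regret.

**Parameters.** Choose $\tau$ with $\rho_\tau=\mathcal R$, and write

$$S=\sigma_{1:\tau},\qquad\Lambda=\max\{\phi_\tau,S\},\qquad\delta=\Delta_\tau(\Lambda),\qquad Z=\delta^2\tau.$$

The definitions give

$$\mathcal R=\delta\tau\le\Lambda\le\tau,\qquad\delta^3\Lambda\le\kappa N,\qquad\delta^2\Lambda\le\kappa\sqrt\tau.\tag{9}$$

Also $\delta\ge\tau^{-1/3}$, so $Z\ge1$. Set

$$n=\min\{N,\lfloor\sqrt Z\rfloor\},\qquad m=n\lfloor Z/n^2\rfloor,\qquad q=\min\{1,\kappa/n\}.$$

Then $Z/2\le nm\le Z$. We claim that

$$\delta^3\Lambda\le4\min\{n^2,\kappa n\}=4qn^2.\tag{10}$$

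If $n=N$, this follows from (9) and $\kappa\le N$. Otherwise $n\ge\delta\sqrt\tau/2$. Then (9) gives both $\delta^3\Lambda\le\delta^2\tau\le4n^2$ and $\delta^3\Lambda\le\kappa\delta\sqrt\tau\le2\kappa n$.

By (9) and (10), $m^2\le Z^2/n^2\le4\delta\tau^2/\Lambda\le4\tau$. Hence $m+1\le d$. Now define

$$F=\frac{\max\{S,\mathcal R/4\}}\tau,\qquad G=\frac{\sqrt{nm\tau}}{80},\qquad\alpha=\sqrt{\frac G{\tau Fm}},\qquad\varepsilon=\frac{2mF\alpha}n.$$

These satisfy $F\le1/4$, $\ \tau F\le\Lambda$, and $\mathcal R/(80\sqrt2)\le G\le\mathcal R/80$. Moreover,

$$\varepsilon^2n=\frac{4mFG}{n\tau}\le\frac{\delta^3\Lambda}{20n^2}\le\frac q4.\tag{11}$$

**The instance.** Number the coordinates from zero, with basis vectors $e_i$. Write $x^0$ for coordinate zero and $x'=(x^1,\dots,x^m)$. Split $\{1,\dots,m\}$ into blocks of size $n$.

Draw $\theta_1,\dots,\theta_m$ independently from the density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$ and second moment $\nu=\frac13-\frac2{\pi^2}\in(0.13,0.131)$. The comparator is the unit vector

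$$u=\big(\sqrt{1-\omega},\ \alpha\theta/2,\ 0,\dots,0\big),\qquad\omega=\frac{\alpha^2\|\theta\|^2}4\le\frac G{4\tau F}\le\frac1{80}.$$

In each round $t\le\tau$, choose independently and with equal probability between two losses.

- *Push.* Set $h_t(x)=-2(F+\sigma_t)x^0$ and $Q_t=e_0e_0^\top$.
- *Signal.* Draw a uniform block $J_t$, and independent noise $\zeta_t$ with density $\chi(\zeta)=2\cos^2(\pi\zeta)$ on $[-\frac12,\frac12]$. Set
$$h_t(x)=\zeta_t-\varepsilon\sum_{i\in J_t}\theta_ix^i,\qquad Q_t=q\sum_{i\in J_t}e_ie_i^\top.$$

For $t>\tau$, set $h_t(x)=-\sigma_t\langle u,x\rangle$ and $Q_t=uu^\top$. Then $u$ minimizes $f_t$, so these rounds cannot reduce the regret against $u$.

By (11) and $F,\sigma_t\le1/4$, every $h_t$ takes values in $[-1,1]$ and satisfies (2).

For $\kappa=N$, this is an instance of Example 1, with contexts $e_0$, $\{e_i\}_{i\in J_t}$ or $u$. For $\kappa=1$, realize a signal round in Example 2 by giving each context $e_i$, $i\in J_t$, to $\lfloor N/n\rfloor\ge N/(2n)$ users, and context zero to the rest. The required slopes are at most $2n\varepsilon\le1$, by (11). In other rounds, give all users the context $e_0$ or $u$. In both examples, the contexts up to round $\tau$ reveal only the round type and the block.

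**Expected losses.** Given $\theta$, the mean loss in round $t\le\tau$ equals, up to a constant independent of $x$,

$$\psi_t(x)=F(1-x^0)+\frac{\sigma_t}2\|x-e_0\|^2-F\alpha\langle\theta,x'\rangle.$$

We have $S\le\tau F$ and $1-\sqrt{1-\omega}\le\omega(1+\omega)/2$. Therefore

$$\sum_{t\le\tau}\psi_t(u)=(\tau F+S)\big(1-\sqrt{1-\omega}\big)-2\tau F\omega\le-\tau F\omega(1-\omega).$$

Taking expectations,

$$\mathbb E\sum_{t\le\tau}\psi_t(u)\le-\frac{79}{80}\cdot\frac{\nu G}4\le-0.032\,G.\tag{12}$$

On the ball, $1-x^0\ge\|x'\|^2/2$. Let $W=\sum_{t\le\tau}\mathbb E\|x_t'-\alpha\theta\|^2$. Completing the square gives

$$\mathbb E\sum_{t\le\tau}\psi_t(x_t)\ge\frac{FW}2-\frac{\nu G}2.\tag{13}$$

**The information bound.** We claim that $W\ge\tau\alpha^2m/11$. We may assume that $W\le\tau\alpha^2m$, in which case $\sum_{t\le\tau}\mathbb E\|x_t'\|^2\le4\tau\alpha^2m$.

Fix $i$. Regard the first $\tau$ rounds of feedback, the learner's random seed, and all coordinates of $\theta$ other than $\theta_i$ as data. Their density is continuously differentiable in $\theta_i$, because $\chi$ is continuously differentiable on $\mathbb R$. The score is

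$$\sum_{t\le\tau}\mathbf 1\{t\text{ is a signal round and }i\in J_t\}\ \varepsilon x_t^i\,\frac{\chi'(\zeta_t)}{\chi(\zeta_t)}.$$

The last factor has mean zero and second moment $4\pi^2$, so the summands are martingale differences. The action $x_t$ is chosen before the round type and block are revealed, and is independent of them. Thus the Fisher information, averaged over the prior, is

$$I_i=4\pi^2\varepsilon^2\,\frac n{2m}\sum_{t\le\tau}\mathbb E(x_t^i)^2.$$

Consequently,

$$\frac1m\sum_iI_i\le\frac{8\pi^2\varepsilon^2n\tau\alpha^2}m=\frac{32\pi^2G^2}{nm\tau}<1.$$

Apply Lemma 10 to each estimator $x_t^i/\alpha$, and then use Jensen's inequality:

$$W\ge\tau\alpha^2\sum_{i=1}^m\frac1{\pi^2+I_i}\ge\frac{\tau\alpha^2m}{\pi^2+1}\ge\frac{\tau\alpha^2m}{11}.$$

**Conclusion.** The right-hand side of (13) is now at least $G/22-\nu G/2\ge-0.021\,G$. Comparing with (12), the expected regret is at least $G/100=\Omega(\mathcal R)$. This proves Theorem 8. ∎

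## Appendix C. Additional Lemmas

**Lemma 9 (Laurent and Massart, 2000, Lemma 1).** *Let $B\succeq0$, $\xi\sim\mathcal N(0,I)$ and $x>0$. With probability at least $1-e^{-x}$,*

$$\xi^\top B\xi\le\operatorname{tr}B+2\sqrt{x\operatorname{tr}(B^2)}+2x\|B\|_{\mathrm{op}}.$$

*If $B\preceq I$, the right-hand side is at most $2\operatorname{tr}B+3x$.*

**Lemma 10 (van Trees inequality; Gill and Levit, 1995).** *Let $\theta$ have an absolutely continuous density on a compact interval, vanishing at both endpoints, with Fisher information $I_0$. Suppose that the density of the data is absolutely continuous in $\theta$, with mean-zero score and Fisher information $I(\theta)$. Then every estimator $\hat\theta$ satisfies*

$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{I_0+\mathbb E\,I(\theta)}.$$
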